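# The Price of Range Independence: Lower Bounds for Structured Regression with Huber Contamination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Koehler, Moitra and Yau gave an efficient algorithm for linear regression with arbitrary covariates when a random $\eta$ fraction of the responses is corrupted. Its limiting squared error, $\tilde O(\eta^2\sigma^2)$, depends on the noise level $\sigma$ but not on the range $R$ of the predictions. They also showed that convex $M$-estimators must pay $\Omega(\eta^3\sigma R)$. *Does this advantage over convex methods survive when the regressor is structured and there are fewer samples than dimensions?*

We show that it does not. For a rank-one $d\times d$ matrix, $O(d)$ measurements give error $O(\eta^2\sigma R)$ by convex programming and $O(\eta^2\sigma^2)$ by exhaustive search. Under the sparse LPN assumption, every polynomial-time algorithm has error $\Omega(\eta^2\sigma R)$ even with $d^{2-\gamma}$ measurements, for any $\gamma>0$. Both the error and the exponent 2 are tight. Unconditionally, the same error is forced on algorithms that access a general convex class through subexponentially many convex minimizations. We also determine the optimal error of convex $M$-estimators in the original model: it is $\Theta(\eta^2\sigma R)$.

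## 1 Introduction

### 1.1 Background

In regression with Huber contamination we observe $y_t=\langle w^*,x_t\rangle+\xi_t$ with $\xi_t\sim N(0,\sigma^2)$, except that each response is handed to an adversary with probability $\eta$. The problem has two scales: the noise level $\sigma$, and the range $R$ of the clean predictions, which may be far larger. If the covariates are well spread, classical convex estimators have limiting squared error $O(\eta^2\sigma^2)$ whatever $R$ is.

Chen, Koehler, Moitra and Yau [CKMY20] showed that this fails for arbitrary covariates, where every convex $M$-estimator has error growing linearly in $R$. They then removed the dependence on $R$ with an algorithm that reweights the data under a spectral constraint. We call such a guarantee *range independent*. For regressors in a Euclidean ball, range independence is therefore available in polynomial time.

Convex estimators have another virtue, which is that they exploit structure. If the regressor is a bounded low-rank $d\times d$ matrix, a convex constraint reduces the number of samples needed from about $d^2$ to about $d$. More generally, they learn any convex class of small Rademacher complexity over which one can optimize. Reductions to regression oracles, such as the one for contextual bandits in [FR20], rely on this generality. So we ask:

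> *If a class can be learned efficiently from few samples by convex optimization, can it be learned efficiently from few contaminated samples with a range-independent error?*

There is no statistical obstruction. We show that there is a computational one, and that it already appears for rank-one matrices.

### 1.2 Our Results

Throughout, $\eta\le 1/4$ and $\sigma\le R$. The lower bounds extend to larger $\eta$ up to constants, because the adversary may decline to corrupt.

**Hardness of range independence for low-rank matrices.** The unknown is a $d\times d$ matrix $W^*$ of max-norm at most $R$. This is a standard convex relaxation of having low rank and bounded entries. Each covariate is a matrix $X$ with $\sum_{ij}|X_{ij}|\le1$, so $|\langle W^*,X\rangle|\le R$. Without contamination, convex programming has vanishing error once $n\gg d$.

**Theorem 1.1** (Informal version of Theorem 7.1 and Corollary 7.3). *Assume sparse LPN over finite fields (Assumption 4.3), and fix any $\eta,\sigma,R$ and $\gamma>0$. With $n\le d^{2-\gamma}$ samples, every polynomial-time algorithm has clean square loss $\Omega(\eta^2\sigma R)$. This holds even if $W^*$ has rank one, each covariate has a constant number of nonzero entries, and the algorithm may output an arbitrary predictor. It holds for random design, for online prediction, and, when $n\gg d$, for fixed design.*

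The implied constant is absolute. The ratio $R/\sigma$ is arbitrary but is held fixed as $d\to\infty$.

**Matching upper bounds.** The next theorem shows that the lower bound is tight and that it is purely computational.

**Theorem 1.2** (Informal version of Corollary 5.3). *If $n\gg d$, least absolute deviations (LAD) has loss $O(\eta^2\sigma R)$, and an inefficient estimator has loss $O(\eta^2\sigma^2)$. If $n\gg d^2\log d$, a variant of the algorithm of [CKMY20] has loss $O(\eta^2\sigma^2\log(1/\eta))$.*

Adding the usual $\Omega(\eta^2\sigma^2)$ bound from mean estimation gives the following optimal losses as $d\to\infty$.

| Number of samples | Polynomial time | Unlimited time |
|---|---|---|
| $d^{1+\gamma}\le n\le d^{2-\gamma}$ | $\Theta(\eta^2\sigma R)$, under sparse LPN | $\Theta(\eta^2\sigma^2)$ |
| $n\ge d^{2+\gamma}$ | $\Theta(\eta^2\sigma^2)$ up to $\log(1/\eta)$ | $\Theta(\eta^2\sigma^2)$ |

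Thus no efficient method beats LAD by more than a constant factor until there are almost enough samples to ignore the rank.

**The optimal error of convex $M$-estimators.** In the Euclidean model, [CKMY20] proved a lower bound of order $\eta^3\sigma R$. The $L_1$ guarantee discussed there suggests an upper bound of order $\eta\sigma R$. We close this gap.

**Theorem 1.3** (Informal version of Theorems 5.1 and 6.1). *There is a single one-dimensional instance on which every convex $M$-estimator has loss $\Omega(\eta^2\sigma R)$. LAD has limiting loss $O(\eta^2\sigma R)$ on every instance, in every dimension.*

**No reduction to convex optimization.** For general classes the gap is exponential and needs no assumption.

**Theorem 1.4** (Informal version of Theorem 8.1). *Suppose an algorithm accesses a convex class by minimizing $e^{o(n)}$ adaptively chosen convex functions over it. Then it has loss $\Omega(\eta^2\sigma R)$ on some class of Rademacher complexity $o(1)$. On every such class, one call attains $O(\eta^2\sigma R)$, and $O(\eta^2\sigma^2)$ is statistically attainable.*

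### 1.3 Roadmap

Section 2 explains the ideas and Section 3 discusses earlier work. Section 4 defines the models and the hardness assumption. Section 5 proves the upper bounds. Section 6 builds the one-dimensional instance behind all three lower bounds. Section 7 hides that instance inside a rank-one matrix to prove Theorem 1.1, and Section 8 proves Theorem 1.4.

## 2 Technical Overview

### 2.1 Erasing the First Moment

We construct a clean value $F$ and a contaminated response $Y$ with
$$\mathbb E[F\mid Y]=0\qquad\text{and}\qquad \mathbb E F^2\gtrsim\eta^2\sigma R .$$
Usually $F=\pm\epsilon/2$ with $\epsilon\approx\eta\sigma$, and contamination can make these two values look alike. With probability $p$ it is a spike of order $R$, which the response must usually reveal.

The adversary imitates spikes on about an $\eta$ fraction of the points, favoring those with $F=-\epsilon/2$. Real and fake spikes cancel in expectation when $pR\approx\eta\epsilon$. This gives $\mathbb EF^2\approx pR^2\approx\eta^2\sigma R$. By Jensen's inequality, every convex loss now prefers the prediction $0$ to the truth.

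### 2.2 Hiding the Second Moment

The signal is still present in $\mathbb E[F^2\mid Y]$, where a spectral method can find it. When $F=\langle Ruv^\top,X\rangle$, however, $F^2$ has degree four in $(u,v)$. Detecting sparse degree-four correlations is believed to require about $d^2$ samples.

A reduction has to do more than match moments. For *every* covariate, the response must be clean with probability $1-\eta$, although the reduction cannot compute the clean value.

We let $F$ count, up to shifting and scaling, how many of $m$ equations $s^1_{k}+s^2_{l}=c$ hold over a field with $2m$ elements. Fourier expansion makes this count linear in a rank-one sign matrix. Next we collect $m$ sparse LPN equations that share two variables. They determine $m$ scaled sums $s^1_k+s^2_l$ up to one common unknown shift. Without knowing the secret, we can then choose the right-hand sides $c$ so that at most one equation holds, or so that $j$ of them hold or fail together. The second choice gives a real spike with probability $1/(2m)$ and a fake one otherwise.

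A fake spike must also look like an ordinary covariate to someone who knows $W^*$. If it did not, it would be a covariate that is corrupted with probability one. We arrange this by withholding the LPN coefficients from the learner. They randomize the residuals of the failed equations, so that only the number of satisfied equations carries information.

## 3 Related Work

**Corrupted responses.** Under subgaussian or hypercontractive designs, convex estimators attain squared error $\tilde O(\eta^2\sigma^2)$ plus the usual statistical rate. This is known for sparse regression [DT19, Chi20] and for low-rank trace regression [Tho20, SF20]. Theorem 1.1 shows that, for matrices, no efficient algorithm can dispense with assumptions on the design. The closest work to this one is [CKMY20], from which we take the model, the question of range independence, and the algorithm in Section 5.3.

**Computational lower bounds for robust regression.** The lower bounds of [DKS19, BB20] use corrupted covariates. With clean Gaussian covariates, [DGK+25] give a statistical query lower bound for oblivious noise. The recent paper [DGK+26] shows that efficient statistical query and low-degree algorithms cannot go below squared error $\eta^2\sigma^2$ under contaminated responses. Our barrier is higher by the unbounded factor $R/\sigma$, and it comes from a reduction. Matching moments under a pointwise limit on corruption is also the basis of hardness results for halfspaces with Massart noise [DK22, DKMR22].

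**Hardness from random constraint satisfaction.** Sample–time tradeoffs were derived from such assumptions for sparse halfspaces in [DLS13] and for tensor completion in [BM16]; see also [Dan16, BBTV24]. We follow their plan of turning a learner into a distinguisher. The new steps are the instance of Section 6 and its exact simulation in Section 7.

## 4 Preliminaries

### 4.1 Formal Description of Models

**Definition 4.1** (Contaminated regression). Let $\mathcal F$ be a class of functions with values in $[-R,R]$, and let $f^*\in\mathcal F$. Let $0<\sigma\le R$ and $0<\eta\le1/4$. The covariates $x_t$, noise variables $\xi_t\sim N(0,\sigma^2)$ and coins $b_t^*\sim\mathrm{Ber}(\eta)$, for $t\le n$, are all independent. If $b_t^*=0$ then $y_t=f^*(x_t)+\xi_t$. Otherwise $y_t$ is arbitrary. The *clean square loss* is
$$L(f)=\frac1n\sum_t\mathbb E\big(f(x_t')-f^*(x_t'))^2,$$
where $x'_t$ is an independent copy of $x_t$. In *fixed design* the $x_t$ are deterministic, and in *random design* they are identically distributed.

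Our upper bounds let the adversary see everything. Our lower bounds use independent pairs in which the law of $y_t$ given $x_t$ dominates $(1-\eta)N(f^*(x_t),\sigma^2)$. An adversary who sees only $x_t$ can produce such pairs.

**Definition 4.2** (Matrix regression). Covariates are matrices $X\in\mathbb R^{d\times d}$ with $\sum_{ij}|X_{ij}|\le1$. The class consists of the maps $X\mapsto\langle W,X\rangle$ with $W$ in the max-norm ball
$$\mathcal W=\{W:\ W_{ij}=R\langle u_i,v_j\rangle\text{ for vectors with }\|u_i\|_2,\|v_j\|_2\le1\}.$$

One can optimize over $\mathcal W$ by semidefinite programming. It contains $Ruv^\top$ for all $u,v\in\{\pm1\}^d$. We ignore numerical precision and assume that minimizers exist.

**Sparse LPN.** Let $s\in\mathbb F_q^{4N}$ be a uniform secret. A *planted* equation is a pair $(a,\langle a,s\rangle+e)$. Here $a$ is uniform among vectors with exactly four nonzero entries, and $e$ is *$\delta$-noise*: zero with probability $1-\delta$, and otherwise uniform in $\mathbb F_q^*$. In a *null* equation the right-hand side is uniform and independent of $a$.

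**Assumption 4.3.** *Fix a power of two $q$ and constants $\delta,\kappa\in(0,1/2)$. No randomized polynomial-size circuit family distinguishes $\lceil N^{2-\kappa}\rceil$ planted equations from as many null equations with advantage $1/2$ for all large $N$.*

For $q=2$ this is the noisy 4-XOR hypothesis, in the tradition of [Fei02, Ale03]. Versions over larger fields are used in cryptography [ADI+17, DIJL23]. The threshold $N^2$ is supported by sum-of-squares lower bounds [KMOW17], and by low-degree lower bounds for the analogous problem over $\mathbb Z/q\mathbb Z$ [BBTV24]. We use $q=\Theta(R/(\eta\sigma))$, and we do not know whether $q=2$ suffices.

### 4.2 Technical Preliminaries

Write $\mathfrak R_n=\mathbb E\sup_{f\in\mathcal F}\frac1n\sum_t\varepsilon_tf(x_t)$, where the $\varepsilon_t$ are independent uniform signs. Write $\Delta_t=f(x_t)-f^*(x_t)$.

**Fact 4.4** (Symmetrization and contraction; see [SSBD14, Ch. 26]). *Suppose the pairs $(x_t,\psi_t)$ are independent, and each $\psi_t$ is a random $K$-Lipschitz function on $[-2R,2R]$. Then*
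$$\mathbb E\sup_{f\in\mathcal F}\frac1n\sum_t\big(\mathbb E\psi_t(\Delta_t)-\psi_t(\Delta_t)\big)\le2K\mathfrak R_n .$$

Taking $\psi_t(\Delta)=\Delta^2$, every estimator $\hat f\in\mathcal F$ satisfies
$$\mathbb EL(\hat f)\le\mathbb E\frac1n\sum_t(\hat f(x_t)-f^*(x_t))^2+8R\,\mathfrak R_n.\tag{1}$$

**Fact 4.5** (cf. [SS05]). *In matrix regression, $\mathfrak R_n\le4R\sqrt{d/n}$.*

Indeed, Grothendieck's inequality gives $\mathcal W\subseteq2\,\mathrm{conv}\{Ruv^\top:u,v\in\{\pm1\}^d\}$. A class of $4^d$ functions bounded by $R$ has complexity at most $R\sqrt{2\ln(4^d)/n}$.

**Fact 4.6** ([AW02]). *Let $M_t$ be independent symmetric $k\times k$ matrices with $\mathbb Ee^{M_t}\preceq I$. Then $\Pr[\lambda_{\max}(\sum_tM_t)\ge u]\le ke^{-u}$.*

## 5 Upper Bounds for Offline Regression

### 5.1 Setup and Main Results

The LAD estimator minimizes $\sum_t|y_t-f(x_t)|$ over $\mathcal F$. The *tournament estimator* minimizes $\sup_{g\in\mathcal F}T(f,g)$ over $f\in\mathcal F$, where
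$$T(f,g)=\frac1n\sum_t|f(x_t)-g(x_t)|\,\big(|y_t-f(x_t)|-|y_t-g(x_t)|\big).$$
A similar weighting by disagreement is used for misspecified regression in [ACK24].

**Theorem 5.1.** *For every class $\mathcal F$,*
$$\mathbb EL(\hat f_{\rm LAD})\le192\,\eta^2\sigma R+24R\,\mathfrak R_n,\qquad \mathbb EL(\hat f_{\rm tour})\le1024\,\eta^2\sigma^2+16R\,\mathfrak R_n/\eta .$$

**Theorem 5.2.** *Consider fixed-design linear regression with $\|x_t\|_2\le1$, over a compact convex set of regressors of Euclidean diameter at most $B$. If $\eta n\ge\ln n$, then by solving $O(\log n)$ convex programs one can find a regressor in the set with*
$$\mathbb EL\lesssim\eta^2\sigma^2\log(1/\eta)+\sigma B\sqrt{\frac{\log n}{n}}+\frac{B^2\log n}{n}.$$

The set $\mathcal W$ has diameter at most $2Rd$. Combining these theorems with (1) and Fact 4.5 gives the following.

**Corollary 5.3.** *In matrix regression, fix $\eta,\sigma,R$ and let $d\to\infty$. If $n/d\to\infty$, LAD has expected loss $O(\eta^2\sigma R)$ and the tournament estimator has expected loss $O(\eta^2\sigma^2)$. If $n/(d^2\log d)\to\infty$, expected loss $O(\eta^2\sigma^2\log(1/\eta))$ is attainable in polynomial time.*

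### 5.2 Absolute Loss Analysis

Define $\phi_t(\Delta)=(1-b_t^*)(|\xi_t-\Delta|-|\xi_t|)-b_t^*|\Delta|$ and $\phi=\mathbb E\phi_t$. Whatever the adversary does,
$$|y_t-f(x_t)|-|y_t-f^*(x_t)|\ge\phi_t(\Delta_t).\tag{2}$$

**Lemma 5.4.** *For $|\Delta|\le2R$,*
$$\phi(\Delta)\ge\frac{\Delta^2}{12R}-16\eta^2\sigma,\qquad|\Delta|\,\phi(\Delta)\ge\eta\Delta^2-512\eta^3\sigma^2.$$

*Proof.* We have $\mathbb E|\xi-\Delta|-\mathbb E|\xi|=|\Delta|\,g(|\Delta|)$, where $g(z)=\int_0^1\Pr[|\xi|\le uz]\,du$. The function $g$ is concave and nondecreasing, with $g(0)=0$. Since $\mathbb E|\xi-\Delta|\ge|\Delta|$, we get $g(4\sigma)\ge1-\sqrt{2/\pi}/4\ge0.8$. Put $\mu=\min(|\Delta|/(4\sigma),1)$, so that $\mu\ge|\Delta|/(4R)$. Then
$$\phi(\Delta)\ge|\Delta|(0.6\mu-\eta).$$
If $\mu\ge4\eta$, then $0.6\mu-\eta\ge\max(\mu/3,\eta)$, and both claims follow. Otherwise $|\Delta|<16\eta\sigma$. In that case $\phi(\Delta)\ge|\Delta|\mu/3-16\eta^2\sigma$, and $|\Delta|\phi(\Delta)\ge-\eta\Delta^2\ge\eta\Delta^2-512\eta^3\sigma^2$. ∎

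*Proof of Theorem 5.1.* By (2), LAD satisfies $\sum_t\phi_t(\Delta_t)\le0$. Each $\phi_t$ is 1-Lipschitz. Fact 4.4 and Lemma 5.4 therefore give $\mathbb EL/(12R)-16\eta^2\sigma\le2\mathfrak R_n$, which is the first bound.

The function $|\Delta|\phi_t(\Delta)$ is $4R$-Lipschitz on $[-2R,2R]$. The same two results give a random variable $A$ with $\mathbb EA\le512\eta^3\sigma^2+8R\mathfrak R_n$ such that
$$T(f,f^*)\ge\eta L(f)-A\quad\text{for all }f\in\mathcal F.$$
Since $T$ is antisymmetric, $\sup_gT(f^*,g)\le A$. The minimizer $\hat f$ thus satisfies $\eta L(\hat f)-A\le T(\hat f,f^*)\le A$. ∎

### 5.3 Alternating Minimization

We use the alternating scheme of [CKMY20]. Their stated bound would require $n\gg d^4$ for matrix regression. Allowing multiplicative slack in the spectral constraint brings this down to $d^2\log d$.

*Proof of Theorem 5.2.* Let $\bar\eta=1.2\eta\le0.3$. Let $\mathcal B$ be the set of $b\in[0,1]^n$ with
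$$\sum_tb_t\le\bar\eta n+6\ln n,\qquad\sum_tb_tx_tx_t^\top\preceq\bar\eta\sum_tx_tx_t^\top+(6\ln n)I.$$
For $\lambda\in[0,1]$ we have $\mathbb Ee^{(b_t^*-\bar\eta)\lambda/3}\le\exp(\eta(e^{\lambda/3}-1)-0.4\eta\lambda)\le1$. Apply Fact 4.6 to scalars, and to matrices on the span of the $x_t$. This shows that $b^*\in\mathcal B$ with probability at least $1-2/n$. The complementary event adds at most $2B^2/n$ to the expected loss, so assume $b^*\in\mathcal B$.

Write $\langle u,v\rangle_b=\frac1n\sum_tb_tu_tv_t$, with seminorm $\|\cdot\|_b$. We omit the subscript when $b\equiv1$. Let $\mathbf X$ be the design matrix. One round of the algorithm maps $w$ to $w^+$ as follows:

1. Choose $b\in\mathcal B$ maximizing $\|y-\mathbf Xw\|_b^2$, and put $a=1-b$.
2. Choose a feasible $w^+$ minimizing $\|y-\mathbf Xw^+\|_a^2$.

Let $\Delta=\mathbf X(w-w^*)$ and $\Delta^+=\mathbf X(w^+-w^*)$, with norms $D=\|\Delta\|$ and $D_+=\|\Delta^+\|$. Put $a^*=1-b^*$ and
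$$r^2=\frac{6B^2\ln n}{n},\qquad s=\max_{b'\in\mathcal B}\|\xi\|_{b'},\qquad G=B\,\Big\|\frac1n\sum_ta_t^*\xi_tx_t\Big\|_2 .$$
Every $b'\in\mathcal B$ satisfies $\|\Delta\|_{b'}^2\le\bar\eta D^2+r^2$, and likewise for $\Delta^+$.

By Step 1, $\|y-\mathbf Xw\|_{b^*}^2\le\|y-\mathbf Xw\|_b^2$. Subtracting the part with weights $bb^*$ from both sides gives
$$\|y-\mathbf Xw\|_{ab^*}\le\|\xi-\Delta\|_{a^*b}\le s+\sqrt{\bar\eta}D+r .$$
First-order optimality in Step 2 gives
$$\|\Delta^+\|_a^2\le\langle y-\mathbf Xw^*,\Delta^+\rangle_a=\langle\xi,\Delta^+\rangle_{a^*}-\langle\xi,\Delta^+\rangle_{a^*b}+\langle y-\mathbf Xw+\Delta,\Delta^+\rangle_{ab^*}.$$
Applying Cauchy–Schwarz to each term, we get
$$0.7D_+^2-r^2\le G+2\big(s+r+\sqrt{\bar\eta}D\big)\big(\sqrt{\bar\eta}D_++r\big).$$
Use $2\bar\eta DD_+\le0.3(D^2+D_+^2)$, and AM–GM on the other terms containing $D$ or $D_+$. This yields
$$0.38D_+^2\le0.32D^2+O(\eta s^2+sr+r^2+G).$$
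Initially $D\le B$. After $O(\log n)$ rounds, therefore, $D^2\lesssim\eta s^2+sr+r^2+G$.

Finally, $\mathbb EG\le B\sigma/\sqrt n$. With $\ell=4\sigma^2\ln(1/\eta)$ we have $s^2\le7.2\eta\ell+\frac1n\sum_t(\xi_t^2-\ell)_+$. The inequality $z_+\le4e^{z/4}$ gives $\mathbb E(\xi_t^2-\ell)_+\le4\sqrt2\,\eta\sigma^2$. Hence $\mathbb Es^2\lesssim\eta\sigma^2\log(1/\eta)\lesssim\sigma^2$, and the theorem follows. ∎

## 6 Tight Lower Bound Against Convex Losses

**Theorem 6.1.** *There is a random-design instance with $x\in[-1,1]$ and $w^*=R$ with the following property. For every loss $\ell(\hat y,y)$ that is convex in $\hat y$ and has finite risks, $w=0$ minimizes $\mathbb E\ell(wx,y)$. If $\ell=h(y-\hat y)$ with $h$ convex and not affine, it is the only minimizer. Its clean square loss is at least $\eta^2\sigma R/256$.*

### 6.1 The Instance

Let $m$ be the least power of two with $R/m\le\eta\sigma$. Set
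$$q=2m,\qquad\epsilon=\frac Rm,\qquad\theta=\frac\eta4,\qquad\delta=\frac{\theta^2}{m^3},\qquad p=\frac{\eta^2\sigma}{64R}.$$
Then $m\ge4$ and $\eta\sigma/2<\epsilon\le\eta\sigma$. Let $\varphi$ be the density of $N(0,\sigma^2)$. Generate random variables as follows.

1. Draw $\Lambda\in\{1,\dots,m\}$ with $\Pr[\Lambda=j]=\theta/m$ for each $j\ge2$, and the remaining mass on $1$.
2. Draw $\tau\in\mathbb F_q^m$ uniformly among the vectors in which one value occurs $\Lambda$ times and $m-\Lambda$ other values occur once each.
3. Draw independent $\delta$-noise $e_1,\dots,e_m$. Let $Z=\#\{i:\tau_i+e_i=0\}$.
4. Draw an independent $\nu$ with density proportional to $\max(\varphi(t),\varphi(t+\epsilon))$.
5. Set $F=\epsilon(Z-\tfrac12)$ and $Y=\epsilon(\Lambda-\tfrac12)+\nu$.

Given $\Lambda$, the law of $\tau$ is invariant under permuting the coordinates and under adding the same constant to all of them. The noise in Step 3 is included for use in Section 7. Step 4 is the standard way to make nearby distributions coincide under contamination [CGR18, DGK+26].

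**Lemma 6.2.** *We have $|F|\le R$, and:*

1. *$\Pr[\Lambda\ne\max(Z,1)\mid Z=z]\le\eta/2$ for every $z\in\{0,\dots,m\}$.*
2. *The law of $Y$ given $Z$ dominates $(1-\eta)N(F,\sigma^2)$.*
3. *$\mathbb E[F\mid Y]=0$.*
4. *$\Pr[Z>m/2]\ge p$, and $\mathbb EF^2\ge\eta^2\sigma R/256$.*

*Proof.* Let $Z_0$ be the number of zeros of $\tau$. Then $\Pr[Z\ne Z_0]\le\zeta$, where $\zeta=m\delta=\theta^2/m^2$.

*Part 1.* Let $G_z=\Pr[Z=z,\Lambda=\max(z,1)]$ and $B_z=\Pr[Z=z]-G_z$.

For $z\ge2$, the event $Z_0=z$ says that $\Lambda=z$ and the repeated value is zero. It has probability $\theta/(2m^2)$. So $G_z\ge\theta/(2m^2)-\zeta$ and $B_z\le\zeta$, which gives $B_z/(B_z+G_z)\le2\theta$.

For $z\in\{0,1\}$, we have $\Pr[Z_0=z\mid\Lambda=1]=1/2$. So $G_z\ge(1-\theta)/2-\zeta$, while $B_z\le\Pr[\Lambda\ge2]\le\theta$. Since $\zeta\le\theta/2$, again $B_z/(B_z+G_z)\le2\theta=\eta/2$.

*Part 2.* The normalizing constant in Step 4 is $1+\Pr[|N(0,\sigma^2)|\le\epsilon/2]\le1+\eta/2$. So both $\nu$ and $\nu+\epsilon$ have density at least $\varphi/(1+\eta/2)$. When $\Lambda=\max(Z,1)$, the difference $Y-F$ equals $\nu$ if $Z\ge1$, and $\nu+\epsilon$ if $Z=0$. By Part 1, the density of $Y-F$ given $Z$ is at least
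$$\frac{1-\eta/2}{1+\eta/2}\,\varphi\ge(1-\eta)\varphi .$$

*Part 3.* Given $\Lambda$, each $\tau_i+e_i$ is uniform. Hence $\mathbb E[Z\mid\Lambda,\nu]=m/q=1/2$.

*Part 4.* We have
$$\Pr[Z>m/2]\ge\frac m2\cdot\frac{\theta}{2m^2}-\zeta\ge\frac\theta{8m}\ge p .$$
On this event $F\ge R/2$, so $\mathbb EF^2\ge pR^2/4$. ∎

### 6.2 Proof of Theorem 6.1

Take $x=F/R$ and $y=Y$. This is a valid instance by Lemma 6.2(2). By Lemma 6.2(3) and Jensen's inequality conditional on $Y$, we have $\mathbb E\ell(wx,Y)\ge\mathbb E\ell(0,Y)$ for every $w$. The clean loss of $w=0$ is $\mathbb EF^2$.

For uniqueness, suppose equality holds at some $w\ne0$. The density of $\nu$ is positive everywhere. So, given any value $y$ of $Y$, both values $x=\pm\epsilon/(2R)$ have positive probability. Equality in Jensen's inequality then forces $h$ to be affine on the interval of length $|w|\epsilon/R$ centered at $y$, for almost every $y$. Hence $h$ is affine. ∎

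## 7 Lower Bound Against Polynomial Time via Sparse LPN

### 7.1 Setup and Main Result

Here a *learner* is a randomized algorithm that receives $n$ examples and a fresh covariate $X$, and outputs a number $\hat y$.

**Theorem 7.1.** *Suppose Assumption 4.3 holds. Fix $\eta,\sigma,R$ and $\gamma\in(0,1)$, and let $n=n(d)\le d^{2-\gamma}$. For every polynomial-time learner and infinitely many $d$, there is a random-design instance of matrix regression on which*
$$\mathbb E\big(\hat y-\langle W^*,X\rangle\big)^2>2^{-13}\eta^2\sigma R .$$
*Moreover $W^*=Ruv^\top$ with $u,v\in\{\pm1\}^d$, and each covariate has $O((R/(\eta\sigma))^2)$ nonzero entries.*

We use the parameters of Section 6.1, together with $\kappa=\gamma/(2m)$ and $d=qN$. Split the secret into four blocks $s^1,\dots,s^4\in\mathbb F_q^N$. The field has characteristic two, so addition and subtraction agree.

### 7.2 The Reduction

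**Step 1: Finding stars.** Keep only the equations whose right-hand side, in the planted case, has the form
$$\beta=a\,(s^1_k+s^2_l)+s^3_{k'}+s^4_{l'}+e,\qquad a\in\mathbb F_q^*.$$
This is a condition on the coefficient vector alone. It holds with probability $p_0=N^4\binom{4N}{4}^{-1}(q-1)^{-3}=\Theta(1)$. Call $(k',l')$ the *hub* of the equation. For each hub with at least $m$ kept equations, the first $m$ of them form a *star*.

The number of kept equations with a given hub is binomial, with $\lceil N^{2-\kappa}\rceil$ trials and success probability $p_0/N^2$. It equals $m$ with probability $\Theta(N^{-\kappa m})$. So the expected number of stars is $\Omega(N^{2-\gamma/2})$. Multinomial counts are negatively associated [JP83], so the variance of the number of stars is at most its mean. By Chebyshev's inequality, there are $\Omega(N^{2-\gamma/2})$ stars with probability $1-o(1)$.

From now on, condition on which equations were kept and on their hubs. The variables $a,k,l$ of the kept equations remain independent and uniform, and the noise is unaffected.

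**Step 2: Turning a star into an example.** Let the star consist of $(a_i,k_i,l_i,\beta_i)$ for $i\le m$. Draw fresh $\Lambda,\tau,\nu$ as in Section 6.1, and set
$$c_i=a_i^{-1}(\beta_i+\tau_i).$$
Let $\chi_0\equiv1,\chi_1,\dots,\chi_{q-1}$ be the additive characters of $\mathbb F_q$. They take values in $\{\pm1\}$. Index rows and columns by $[N]\times\{0,\dots,q-1\}$, and let $E_{\cdot,\cdot}$ denote the matrix units. Output
$$X=\frac1{mq}\sum_{i=1}^m\sum_{\alpha=1}^{q-1}\chi_\alpha(c_i)\,E_{(k_i,\alpha),(l_i,\alpha)},\qquad Y=\epsilon(\Lambda-\tfrac12)+\nu .$$
The matrix $X$ has entrywise $\ell_1$ norm at most 1, and at most $2m^2$ nonzero entries. The regressor, which the reduction does not know, is
$$W^*=Ruv^\top,\qquad u_{(k,\alpha)}=\chi_\alpha(s^1_k),\qquad v_{(l,\alpha)}=\chi_\alpha(s^2_l).$$

**Lemma 7.2.** *Fix the secret. In both cases, the triples $(X,\Lambda,Y)$ from different stars are independent and identically distributed.*

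1. *In the null case, $X$ is independent of $\Lambda$.*
2. *In the planted case, $\langle W^*,X\rangle=\epsilon(Z-\frac12)$ for a variable $Z$ such that $(\Lambda,Z,Y)$ has the law of Section 6.1. Given $Z$, the matrix $X$ is independent of $(\Lambda,Y)$. Consequently the pairs $(X,Y)$ form an instance of matrix regression for $W^*$.*

*Proof.* Different stars use disjoint equations and fresh randomness, which gives independence. In the null case the $\beta_i$ are uniform. So $(k_i,l_i,c_i)_{i\le m}$ is uniform and independent of $(\Lambda,\nu)$.

In the planted case, let $h=s^3_{k'}+s^4_{l'}$ be the value at the hub. Define the residuals
$$\omega_i=s^1_{k_i}+s^2_{l_i}+c_i=a_i^{-1}(\tau_i+h+e_i),$$
and let $Z$ be the number of zero residuals. The pair $(\Lambda,(\tau_i+h)_i)$ has the same law as $(\Lambda,\tau)$. So the law of the triple does not depend on the hub, and $(\Lambda,Z,Y)$ is distributed as in Section 6.1.

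Since $\sum_{\alpha\ge1}\chi_\alpha(\omega)=q\mathbf 1[\omega=0]-1$, we have
$$\langle W^*,X\rangle=\frac R{mq}\sum_{i}\sum_{\alpha\ge1}\chi_\alpha(\omega_i)=\frac{R}{mq}(qZ-m)=\epsilon(Z-\tfrac12).$$

Now condition on $(\Lambda,Z,\nu)$. By permutation invariance, the zero set of $\omega$ is a uniform subset of size $Z$. The $a_i$ are independent and uniform in $\mathbb F_q^*$, so the other residuals are independent and uniform in $\mathbb F_q^*$. The indices $(k_i,l_i)$ are uniform and independent of all these variables. Thus the conditional law of $(k_i,l_i,\omega_i)_{i\le m}$ depends only on $Z$.

For a fixed secret these variables determine $X$, which proves the conditional independence. As $Z$ is a function of $X$, the law of $Y$ given $X$ equals its law given $Z$. By Lemma 6.2(2), it dominates $(1-\eta)N(\langle W^*,X\rangle,\sigma^2)$. ∎

### 7.3 From a Learner to a Distinguisher

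*Proof of Theorem 7.1.* Suppose that for all large $d$, some learner has error at most $2^{-13}\eta^2\sigma R=pR^2/128$ on every instance of the stated form. We enforce its time bound on all inputs.

A *trial* uses $n+1$ stars. Give the learner the first $n$ examples and the covariate $X$ of the last one, and let $\hat y$ be its answer. With $\Lambda$ taken from the last example, record
$$S=H\cdot\big(\mathbf 1[\Lambda\ge2]-\Pr[\Lambda\ge2]\big),\qquad H=\mathbf 1[\hat y>R/4].$$

**Null case.** By Lemma 7.2(1), $H$ is independent of $\Lambda$. So $\mathbb ES=0$.

**Planted case.** Fix the secret. By Lemma 7.2(2), $H$ and $\Lambda$ are independent given $Z$. Consider the quantity $\Pr[\Lambda\ge2\mid Z]-\Pr[\Lambda\ge2]$. By Lemma 6.2(1), it is at least $1-\eta/2-\theta\ge1/2$ when $Z\ge2$. It is always at least $-\theta\ge-1/2$. Therefore
$$2\,\mathbb ES\ge\Pr[Z>m/2]-\Pr[H=0,\,Z>m/2]-\Pr[H=1,\,Z\le1].$$
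The clean value $F=\langle W^*,X\rangle$ is at least $R/2$ when $Z>m/2$, and at most $\epsilon/2\le R/8$ when $Z\le1$. So the last two events, which are disjoint, both imply $|\hat y-F|\ge R/8$. By Markov's inequality their total probability is at most $(64/R^2)(pR^2/128)=p/2$. Lemma 6.2(4) now gives $\mathbb ES\ge p/4$.

**Combining.** Since $n=O(N^{2-\gamma})$, with probability $1-o(1)$ there are enough stars for $\lceil\log N\rceil$ trials. Given the secret, the trials are independent. Declare "planted" if the average of $S$ exceeds $p/8$. As $|S|\le1$ and $p$ is a constant, this test errs with probability $o(1)$ in both cases. It runs in polynomial time, which contradicts Assumption 4.3. ∎

**Corollary 7.3.** *Under the hypotheses of Theorem 7.1, each of the following holds on some rank-one instance for infinitely many $d$.*

1. *If $n/d\to\infty$, every polynomial-time fixed-design algorithm has expected loss more than $2^{-14}\eta^2\sigma R$, even if it may output any vector of $n$ predictions.*
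2. *Every polynomial-time online algorithm has $\mathbb E\sum_{t\le n}(\hat y_t-\langle W^*,X_t\rangle)^2>2^{-13}\eta^2\sigma R\,n$, even with i.i.d. covariates.*

*Proof.* For Part 1, a random-design instance conditioned on its covariates is a fixed-design instance. Run the algorithm on it. Project the output onto the convex set $\{(\langle W,X_t\rangle)_{t\le n}:W\in\mathcal W\}$, obtaining some $\hat W\in\mathcal W$. Projection does not increase the in-sample loss. By (1) and Fact 4.5, the expected loss of $\hat W$ on a fresh covariate is larger by at most $32R^2\sqrt{d/n}=o(1)$. Now apply Theorem 7.1.

For Part 2, choose $t$ uniformly from $[n]$. Feed the algorithm $t-1$ examples and return its prediction on the fresh covariate. This learner's error equals the expected average online loss, so Theorem 7.1 applies. ∎

## 8 Lower Bound Against Convex Optimization Oracles

In fixed design, a convex class is a convex set $\mathcal K\subseteq[-R,R]^n$. An *oracle for $\mathcal K$* takes any convex function $\Phi:\mathbb R^n\to\mathbb R$ and returns some minimizer of $\Phi$ over $\mathcal K$. This covers empirical risk minimization with any convex loss, weights, labels and convex regularizer. The algorithm sees $y$, accesses $\mathcal K$ only through the oracle, and is otherwise unrestricted.

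**Theorem 8.1.** *Let $\rho\ge1$, and consider any randomized algorithm making at most $Q$ queries. There are a symmetric convex body $\mathcal K\subseteq[-R,R]^n$ with $\mathfrak R_n\le2\rho R/\sqrt n$, an oracle for it, and an instance with $f^*\in\mathcal K$, such that*
$$\mathbb EL\ge\frac{\eta^2\sigma R}{256}-8R^2Qe^{-\rho^2/2}.$$

If $Q=e^{o(n)}$, taking $\rho^2=2\ln(Qn)$ and using Theorem 5.1 gives Theorem 1.4.

*Proof.* Let $(f^*_t,y_t)_{t\le n}$ be independent copies of $(F,Y)$ from Section 6.1. For each value of $f^*$ this is a valid instance. Set
$$\mathcal K_0=\{v\in[-R,R]^n:\|v\|_2\le\rho R\},\qquad\mathcal K=\mathrm{conv}(\mathcal K_0\cup\{\pm f^*\}).$$
Then $n\mathfrak R_n\le\rho R\sqrt n+\mathbb E_\varepsilon|\langle\varepsilon,f^*\rangle|\le2\rho R\sqrt n$.

For each $\Phi$, fix a minimizer $v_\Phi$ over $\mathcal K_0$. The oracle for $\mathcal K$ returns $v_\Phi$ whenever it is also a minimizer over $\mathcal K$, and any minimizer otherwise.

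Let $h$ be the support function of $\mathcal K_0$. By first-order optimality, $\Phi$ has a subgradient $g$ at $v_\Phi$ with $\langle g,v_\Phi\rangle=-h(g)$. If $|\langle g,f^*\rangle|\le h(g)$, then $v_\Phi$ minimizes $\langle g,\cdot\rangle$ over $\mathcal K$, and hence minimizes $\Phi$ over $\mathcal K$.

Condition on $y$ and on the algorithm's randomness. Consider the run in which every query $\Phi$ is answered by $v_\Phi$. Its queries, their subgradients and its output $\hat f_0$ are now fixed. Meanwhile the coordinates of $f^*$ are independent and bounded by $R$, and they have mean zero by Lemma 6.2(3).

Since $\mathcal K_0$ is the intersection of a cube and a ball, each $g$ splits as $g'+g''$ with
$$h(g)=R\|g'\|_1+\rho R\|g''\|_2 .$$
This is the splitting used for Rademacher sums in [Mon90]. Hoeffding's inequality gives
$$\Pr\big[|\langle g,f^*\rangle|>h(g)\big]\le\Pr\big[|\langle g'',f^*\rangle|>\rho R\|g''\|_2\big]\le2e^{-\rho^2/2}.$$
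So the real run coincides with this run, except with probability $2Qe^{-\rho^2/2}$.

We may clip all outputs to $[-R,R]^n$, so that the loss is at most $4R^2$. Since $\mathbb E[f^*\mid y]=0$, we have $\mathbb EL(\hat f_0)\ge\mathbb EF^2\ge\eta^2\sigma R/256$. The claimed bound therefore holds on average over $f^*$, and hence for some $f^*$. ∎
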